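# Learning Coefficients of Three-Layer Neural Networks and the Geometry of the Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurumadani bounded local learning coefficients of three-layer neural networks from above by a counting rule with a budget and a supply. That work leaves open when the rule is exact, and what happens for degenerate input distributions. We show that the two questions are linked through the Zariski closure $Z$ of the support of the input.

For every input distribution with infinite compact support, the local learning coefficient at vanishing redundant units has order $H^{k/(k+1)}$. Here $H$ is the width and $k=\dim Z$. With the supply given by the Hilbert function of the support, the counting rule is asymptotically correct if and only if the cycle at infinity of $Z$ is Chow semistable. If this cycle is stable over the reals, then for activation functions such as tanh and swish the rule is exact at all large widths, and we also obtain the multiplicity.

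As an application, we find the exact global learning coefficient of wide tanh networks with inputs on a sphere, for all numbers of inputs $N\ge2$, outputs and true hidden units.

**Keywords:** three-layer neural networks, singular learning theory, real log canonical threshold, Chow stability

## 1. Introduction

In a singular statistical model, the learning coefficient $\lambda$ replaces half the number of parameters in the asymptotics of the Bayesian free energy and generalization error [21]. For neural networks, one wants to know how it depends on the architecture and on the data.

For three-layer networks with one input unit, exact values are due to Aoyagi and Watanabe [5] and Aoyagi [2]. For several input units, Aoyagi [3, 4] obtained upper bounds, and exact values for few hidden units. Watanabe [20, 22] proved an upper bound of order $H^{N/(N+1)}$ for inputs uniform on an $N$-dimensional cube. For polynomial networks, Graziani [11] computed the coefficient when every realization parameter has a differential of maximal rank.

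Kurumadani [16] derived an upper bound for general analytic activation functions. It counts the items that can be bought with a given budget, where a monomial of degree $s$ in the input is an item of price $s$. The application to networks assumes that these monomials are linearly independent. This fails, for example, when the inputs are normalized to unit length. Degenerate inputs and further conditions for equality are both left open in [16].

We prove lower bounds for arbitrary input distributions and characterize those for which the rule is asymptotically sharp. The exponent of the width is set by the algebraic dimension of the support, which can exceed its dimension as a manifold. Sharpness is decided by stability in the sense of geometric invariant theory.

Several ideas come from earlier work. The upper bounds use Watanabe's method of shrinking the input weights [20]. The leading forms in Section 4 are a variant of the least spaces of de Boor and Ron [8]. Gressman [12] related nonconcentration inequalities for determinants to geometric invariant theory, and we use his choice of a maximal determinant. Thresholds of products over a basis were introduced by Fujita and Odaka [10]. Bases adapted to two filtrations are used as in Abban and Zhuang [1].

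Section 2 states the Main Theorem and Section 3 applies it. Section 4 gives the proof, with details in the appendices, and Section 5 concludes.

### Notation and assumptions

The model is
$$Y=A\sigma(BX)+\mathcal N,\qquad A\in\mathbb R^{M\times H},\quad B\in\mathbb R^{H\times N},\quad N\ge2,$$
with standard normal noise independent of $X$. The rows of $B$ are $b_i^\top$. The support of $X$ is compact and infinite.

The function $\sigma$ is real analytic and $\sigma(0)=0$. We assume that $\mathcal M=\{s:\sigma^{(s)}(0)\ne0\}$ differs by a finite set from a residue class $\{s\ge0:s\equiv m \bmod Q\}$. For example, $Q=1$ for $e^x-1$, and $Q=2$ for tanh, swish and GELU. All congruences are modulo $Q$.

The true network $(A^*,B^*)$ has $H^*\ge0$ units, and the columns of $A^*$ are nonzero. Put $h=H-H^*\ge1$. The Kullback–Leibler divergence is
$$K=\tfrac12\|A\sigma(BX)-A^*\sigma(B^*X)\|_{L^2}^2 .$$
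The local learning coefficient $\lambda_P$ and its multiplicity $\mathfrak m_P$ at a zero $P$ of $K$ are characterized by
$$|\{K\le\varepsilon^2\}\cap U|\asymp\varepsilon^{2\lambda_P}(\log1/\varepsilon)^{\mathfrak m_P-1}\qquad(\varepsilon\to0),$$
where $U$ is a small neighborhood of $P$ and $|\cdot|$ is Lebesgue measure [21]. The learning coefficient $\lambda$ is the minimum of $\lambda_P$ over the compact parameter region, on which the prior is positive.

As in [16], $P_1$ is the parameter whose first $H^*$ units are the true ones and whose other weights vanish. We assume that it is an interior point.

## 2. Main Theorem

Define
$$\mathcal P_s=\operatorname{span}\{X^\alpha:|\alpha|\in\mathcal M,\ |\alpha|\le s\}\subset L^2,\qquad \nu_s=\dim\mathcal P_s/\mathcal P_{s-1},$$
$$R_D=\sum_{s\le D}\nu_s,\qquad q_D=\sum_{s\le D}s\nu_s .$$
Suppose that $M\nu_s$ items are supplied at price $s$. Allowing fractions, a budget $\beta$ buys
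$$\Pi(\beta)=\frac\beta D+M\sum_{s<D}\nu_s\Big(1-\frac sD\Big)=MR_{D-1}+\frac{\beta-Mq_{D-1}}D\tag{2.1}$$
items, where $D$ is determined by $Mq_{D-1}\le\beta<Mq_D$. This $D$ minimizes the middle expression. Put
$$\bar\lambda=\frac{(M+N)H^*+\Pi(Nh)}2 .$$
If the monomials are independent and $h$ is large, this is the bound of [16].

Let $Z\subset\mathbb C^N$ be the Zariski closure of the support of $X$, and let $\tilde Z=\bigcup_{\zeta^Q=1}\zeta Z$. Let $I$ be the ideal generated by the top-degree forms of the polynomials vanishing on $\tilde Z$. Put
$$\mathcal C=\mathbb C[x]/I,\qquad Z_\infty=\operatorname{Proj}\mathcal C\subset\mathbb P^{N-1},\qquad k=\dim Z\ge1,\qquad d=\deg Z_\infty .$$
Then $c_s:=\dim\mathcal C_s\sim ds^{k-1}/(k-1)!$. For large $s$, Proposition 4.1 shows that $\nu_s=c_s$ if $s\equiv m$, and $\nu_s=0$ otherwise. Hence $R_D\asymp D^k$, $q_D\asymp D^{k+1}$, and
$$\Pi(\beta)\sim\Big(\frac{Md}{Q\,k!}\Big)^{\frac1{k+1}}\Big(\frac{(k+1)\beta}k\Big)^{\frac k{k+1}}.\tag{2.2}$$

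Let $\mathrm{Ch}(\ell_1,\dots,\ell_k)$ be the Chow form of the $(k-1)$-dimensional cycle of $Z_\infty$, with multiplicities. It is a real polynomial of degree $d$ in each of $k$ linear forms. It vanishes when these forms have a common zero on the cycle. Regarding the $\ell_i$ as row vectors, put $\mathrm{Ch}_T(\ell_1,\dots,\ell_k)=\mathrm{Ch}(\ell_1T,\dots,\ell_kT)$.

**Definition 2.1.** The input is *semistable* if $\inf_{T\in SL_N(\mathbb R)}\|\mathrm{Ch}_T\|>0$, and *unstable* otherwise. It is *stable* if $\|\mathrm{Ch}_T\|\to\infty$ as $T\to\infty$ in $SL_N(\mathbb R)$.

**Main Theorem.** Fix $X$, $\sigma$, $M$ and the true network, and let $h\to\infty$.

1. For every input, $\lambda_{P_1}\le\bar\lambda$ and $\liminf\lambda_{P_1}/\bar\lambda\ge(k/N)^{k/(k+1)}$. In particular, $\lambda_{P_1}\asymp H^{k/(k+1)}$.
2. If the input is semistable, then $\lambda_{P_1}/\bar\lambda\to1$. If it is unstable, then $\limsup\lambda_{P_1}/\bar\lambda<1$.
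3. Suppose that the input is stable, that $Q\ge2$, and that
$$\sigma(b_i^{*\top}X),\quad \sigma'(b_i^{*\top}X)X_j\qquad(i\le H^*,\ j\le N)\tag{2.3}$$
are linearly independent modulo $\bigcup_s\mathcal P_s$. Then $\lambda_{P_1}=\bar\lambda$ for all sufficiently large $h$. The multiplicity is $2$ if $Nh=Mq_s$ for some $s$, and $1$ otherwise.

**Remark 2.1.** The constant in (1) is attained when $Z$ is a linear subspace. In that case only $k$ coordinates of each $b_i$ matter, so the upper bound holds with budget $kh$.

**Remark 2.2.** An arc of a circle has $k=1$ and gives order $H^{1/2}$. An arc of $(e^{\theta_1t},\dots,e^{\theta_Nt})$, with $\theta_j$ linearly independent over $\mathbb Q$, has $k=N$. It gives the same leading term as a full cube. Thus concentration of the data on a low-dimensional manifold need not lower the leading term.

## 3. Learning coefficients for particular input distributions

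### 3.1. Stable and semistable supports

Let $Z$ be an irreducible hypersurface whose equation has top-degree form $G$. Then $\mathrm{Ch}$ is a power of $G(\ell_1\wedge\dots\wedge\ell_{N-1})$, so Definition 2.1 concerns the orbit of $G$. If $G$ is positive definite, then $\max_{|x|=1}G(T^{-1}x)\ge c\|T^{-1}\|^{\deg G}$, and the input is stable. It is also stable if $G$ is nonsingular of degree at least $3$ [18, Proposition 4.2].

| $Z$ | $k$ | Type | Counting rule |
|---|---|---|---|
| sphere, ellipsoid | $N-1$ | stable | exact under (3) |
| general hypersurface of degree $\ge3$ | $N-1$ | stable | exact under (3) |
| nondegenerate hyperboloid | $N-1$ | semistable | asymptotically exact |
| $\mathbb C^N$ | $N$ | semistable | asymptotically exact |
| paraboloid | $N-1$ | unstable | too large by a factor |

### 3.2. The global learning coefficient for $\sigma=\tanh$

**Theorem 3.1.** Let $\sigma=\tanh$, and let the $b_i^*$ be nonzero and distinct up to sign. Suppose that the support of $X$ contains a connected real analytic manifold of dimension $k$ that is Zariski dense in $Z$. Suppose that the input is stable and that $Z$ is not a cone with vertex $0$.

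Then there is $h_0$, depending only on $Z$ and $M$, such that $\lambda=\bar\lambda$ for $h\ge h_0$. The multiplicity is as in part (3) of the Main Theorem.

The proof is in Appendix C. On the unit sphere, $R_s=\binom{s+N-1}{N-1}$ for odd $s$. Taking $D=2j+1$ in (2.1) gives the following.

**Corollary 3.2.** Let $\sigma$ and the true network be as in Theorem 3.1. Suppose that $|X|=1$ and that the support contains a nonempty open subset of the sphere. For $H-H^*\ge h_0(M,N)$,
$$\lambda=\frac{(M+N)H^*}2+\min_{j\ge0}\frac{N(H-H^*)+2M\sum_{i=1}^j\binom{2i+N-2}{N-1}}{4j+2}.$$

## 4. Proof of the Main Theorem

The proof has four steps. Propositions 4.1–4.4 are proved in Appendix B.

Let $\lambda_0(h)$ be the local learning coefficient at the origin for $h$ units and true function zero. Then
$$\lambda_0(h)\le\lambda_{P_1}\le\lambda_0(h)+(M+N)H^*/2 .\tag{4.1}$$
For the right inequality, keep the true units within $\varepsilon$ of their values. For the left one, fix everything except the redundant output weights. The difference of two choices with $K\le\varepsilon^2$ gives an output of norm $O(\varepsilon)$.

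Under (2.3), the output of the first $H^*$ units is an immersion whose tangent space meets $(\bigcup\mathcal P_s)^M$ trivially. Lemma A.1 then gives equality on the right of (4.1), with equal multiplicities. We may therefore assume $H^*=0$.

### Step 1: Leading forms and upper bounds

Choose orthonormal $e_1,e_2,\dots$ such that the first $R_s$ of them span $\mathcal P_s$. Let $s_j$ be the least $s$ with $j\le R_s$, and put
$$F_j(b)=\langle\sigma(b^\top X),e_j\rangle .$$
Let $W_s$ be the space of real forms $p(b)$ of degree $s$ with $g(\partial)p=0$ for all $g\in I_s$. Its complexification is dual to $\mathcal C_s$. Since $I$ is an ideal, $\bigoplus_sW_s$ is closed under differentiation.

**Proposition 4.1.** We have $F_j=p_j+O(|b|^{s_j+1})$, where the $p_j$ are linearly independent forms of degree $s_j$. Let $V_s$ be the span of those of degree $s$. For large $s$, $V_s=W_s$ if $s\equiv m$, and $V_s=0$ otherwise.

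**Proposition 4.2.** Near the origin, $|\{K\le\varepsilon^2\}|\gtrsim\varepsilon^{\Pi(Nh)}$. If $Nh=Mq_s$ for some $s$, this holds with an extra factor $\log(1/\varepsilon)$. If the input is unstable, then $\limsup2\lambda_0(h)/\Pi(Nh)<1$.

### Step 2: Thresholds of products over a basis

Write $\operatorname{lct}_u f$ for the complex log canonical threshold of $f$ at $u$. Call $\gamma>0$ *admissible* if, for all large $D$, every basis $f_1,\dots,f_{R_D}$ of the real space $\bigoplus_{s\le D}V_s$ satisfies
$$\operatorname{lct}_u(f_1\cdots f_{R_D})>\gamma/q_D\qquad\text{for all }u\ne0 .$$

**Proposition 4.3.** Every $\gamma<k$ is admissible. If the input is semistable, every $\gamma<N$ is admissible. If it is stable and $Q\ge2$, some $\gamma\in(N,N+1)$ is admissible.

### Step 3: Volumes in the input weights

For $B=(b_1,\dots,b_h)$, put
$$\Delta_D(B)=\max_{|J|=R_D}\big|\det(F_j(b_i))_{i\in J,\ j\le R_D}\big| .$$

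**Proposition 4.4.** Let $\gamma$ be admissible and $D$ large. Write $R=R_D$ and $q=q_D$. Near $B=0$, the following hold.

(a) If $\gamma<N$ and $h>R$, then $|\{\Delta_D\le t\}|\lesssim t^{\gamma(h-R)/q}$.

(b) If $N<\gamma<N+1$ and $(\gamma-N)(h-R)>2NR(2+\log R)$, then $|\{\Delta_D\le r^q\}|\lesssim r^{Nh}$.

Constants in volume estimates may depend on $D$ and $h$.

### Step 4: Integration over the output weights

For fixed $B$, use the minor attaining $\Delta_D(B)$ to change variables in each row of $A$. For $A$ in a bounded set, this gives
$$|\{A:K\le\varepsilon^2\}|\lesssim\big(\varepsilon^{R_D}/\Delta_D(B)\big)^M .\tag{4.2}$$

Let $\gamma<N$ be admissible, and take the largest $D$ with $\gamma(h-R_D)>Mq_D$. By (a), $\Delta_D^{-M}$ is integrable. Hence
$$2\lambda_0(h)\ge MR_D\sim\Pi(\gamma h)\sim(\gamma/N)^{k/(k+1)}\Pi(Nh).$$
Let $\gamma$ tend to $k$, or to $N$ in the semistable case. With Proposition 4.2, this proves (1) and (2).

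For (3), take an admissible $\gamma\in(N,N+1)$, and let $Mq_{D-1}\le Nh<Mq_D$. Since $h\asymp D^{k+1}$ and $R_D\asymp D^k$, part (b) applies to both $D-1$ and $D$ when $h$ is large. Thus
$$\rho(B)=\min\{\Delta_{D-1}^{1/q_{D-1}},\Delta_D^{1/q_D}\}\quad\text{satisfies}\quad|\{\rho\le r\}|\lesssim r^{Nh}.$$
Decompose $\{\rho>\varepsilon\}$ according to dyadic values $r$ of $\rho$. By (4.2),
$$|\{K\le\varepsilon^2\}|\lesssim\varepsilon^{Nh}+\sum_{\varepsilon\le r\le\varepsilon^{1/D}}\varepsilon^{MR_{D-1}}r^{Nh-Mq_{D-1}}+\sum_{r>\varepsilon^{1/D}}\varepsilon^{MR_D}r^{Nh-Mq_D}.$$
Both summands equal $\varepsilon^{\Pi(Nh)}$ at $r=\varepsilon^{1/D}$, and $\Pi(Nh)\le Nh$. The second sum is geometric. So is the first, unless $Nh=Mq_{D-1}$, when it has $O(\log1/\varepsilon)$ equal terms. This matches Proposition 4.2 and proves (3). ∎

## 5. Conclusion

At vanishing redundant units, the dimension of the Zariski closure of the data determines how the learning coefficient grows with the width. Chow semistability characterizes asymptotic sharpness of the counting rule. Real stability makes the rule exact when $Q\ge2$.

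Three questions are not settled here. Our threshold for the width is not explicit. We have not determined the leading constant for general unstable inputs. Exact values are also not obtained for $Q=1$, or for inputs that are semistable but not stable.

## Appendix A. Preparation for the Proof of the Main Theorem

### A.1. Results quoted from the literature

For a holomorphic germ $f$, $\operatorname{lct}_zf$ is the supremum of the $c$ for which $|f|^{-2c}$ is integrable near $z$. A *divisorial valuation* $v$ is the order of vanishing along a prime divisor on a smooth variety mapping birationally to $\mathbb C^N$. Its *center* is the closure of the image of the divisor. Its *log discrepancy* $a(v)$ is one plus the order of the Jacobian.

- **(L1)** We have $\operatorname{lct}_zf\ge1/\operatorname{ord}_zf$. Restriction to a smooth hypersurface does not increase the threshold. For a polynomial vanishing at $z$, $\operatorname{lct}_zf=\min a(v)/v(f)$ over the $v$ whose center contains $z$. See [15].
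- **(L2)** If $c<\operatorname{lct}_zf$ and $f_y\to f$ uniformly near $z$, then $|f_y|^{-2c}\to|f|^{-2c}$ in $L^1$ near $z$ [9, Main Theorem 0.2].
- **(L3)** If $f$ is a form on $\mathbb P^N$ and $c>0$ is rational with $c\deg f<N+1$, then $\{z:\operatorname{lct}_zf\le c\}$ is empty or connected. This is the Kollár–Shokurov connectedness theorem [15].
- **(G1)** In a real algebraic representation of $SL_N$, if a real vector has a closed real orbit, then it has a closed complex orbit [7].
- **(G2)** If $0$ lies in the closure of the complex orbit of a real vector, then a one-parameter subgroup diagonalizable over $\mathbb R$ drives the vector to $0$ [13].

For semistable input, (G2) shows that $0$ is not in the closure of the complex orbit of $\mathrm{Ch}$. So some homogeneous invariant of positive degree is nonzero at $\mathrm{Ch}$. Moreover,
$$\text{no nonzero complex linear form vanishes on the cycle of }Z_\infty.\tag{A.1}$$
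Indeed, if $x_1$ vanished on it, then $\operatorname{diag}(t^{1-N},t,\dots,t)$ would drive $\mathrm{Ch}$ to $0$.

### A.2. Three lemmas

**Lemma A.1.** Let $U_1,\dots,U_n$ be analytic germs in disjoint sets of variables, with values in a Hilbert space and $U_l(0)=0$. Let $\mathcal H_l$ be subspaces whose algebraic sum is direct. Suppose that along every analytic arc through $0$, the first nonzero Taylor coefficient of $U_l$, if any, lies in $\mathcal H_l$. Then
$$\Big\|\sum U_l\Big\|^2\asymp\sum\|U_l\|^2$$
near $0$. Consequently, $\lambda$ and $\mathfrak m-1$ are additive.

*Proof.* Leading coefficients cannot cancel, so both sides have the same order on every arc. If the comparison failed, apply the curve selection lemma at the origin to the semianalytic set $\{(w,\eta):\|\sum U_l(w)\|^2<\eta\sum\|U_l(w)\|^2\}$. This gives an arc on which the orders differ. Additivity for sums in disjoint variables is standard [21]. ∎

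For a map $F$ into $\mathbb R^R$ and a set $E$, put
$$\mathcal V_F(E)=\sup_{u_1,\dots,u_R\in E}|\det(F(u_1),\dots,F(u_R))| .$$

**Lemma A.2.** Let $F^y(u)\in\mathbb R^R$ be real analytic in $(y,u)$ near $\{0\}\times\mathcal K$, where $\mathcal K\subset\mathbb R^N$ is compact. Suppose that
$$\operatorname{lct}_u\prod_j(UF^0)_j>c>0\qquad\text{for all }U\in O(R),\ u\in\mathcal K .$$
Then $|E|\le C\mathcal V_{F^y}(E)^c$, uniformly for small $y$ and measurable $E$ in a neighborhood of $\mathcal K$.

*Proof.* Choose successively $R$ points of $F^y(\bar E)$, each as far as possible from the span of its predecessors. In the resulting Gram–Schmidt basis, the $j$-th coordinate of every point of $F^y(E)$ is bounded by the $j$-th distance. The product of the distances is at most $\mathcal V_{F^y}(E)$. So for some $U$, the function $f=\prod_j(UF^y)_j$ satisfies $|f|\le\mathcal V_{F^y}(E)$ on $E$.

By compactness, it suffices to show $|\{|f|<t\}|\le Ct^c$ in a small real cube, locally uniformly in $(U,y)$. By (L2), there are $c'>c$ and a complex neighborhood $\Omega$ of the closed cube in which $\{|f|<t\}$ has volume $O(t^{2c'})$.

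Fix an integer $n\ge N/(c'-c)$. We use the uniform Yomdin–Gromov theorem [19, Section 5]: the members of a bounded globally subanalytic family are covered by boundedly many images of unit cubes, under maps into the member whose derivatives up to order $n$ are uniformly bounded. Apply it to the graph of $f/t$ over the real set $\{|f|<t\}$, whose volume we call $\mu$. One of the charts $(\phi,\psi)$ has $|\det D\phi(x_0)|\gtrsim\mu$ at some point $x_0$.

Let $\tilde\phi$ be the Taylor polynomial of $\phi$ of degree $n$ at $x_0$. It maps a complex polydisc of fixed radius into $\Omega$. Up to order $n$, the Taylor coefficients of $f\circ\tilde\phi$ are those of $t\psi$. By Cauchy's estimates, $|f\circ\tilde\phi|\lesssim t$ on the polydisc of radius $t^{1/n}$.

The map $\tilde\phi$ is generically at most $n^N$-to-one. The submean inequality for $|\det D\tilde\phi|^2$ therefore gives $\mu^2t^{2N/n}\lesssim t^{2c'}$. Hence $\mu\lesssim t^c$. ∎

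Let $\mathcal O\supset\mathbb C$ be a discrete valuation ring with valuation $v$. Let $T$ be an $N\times N$ matrix over $\mathcal O$ with $a=v(\det T)<\infty$. Let $\Lambda$ be the $\mathcal O$-span of the linear forms $\xi_i=\sum_jT_{ij}x_j$. Define:

- $L_s(T)$, the colength of the image of $\operatorname{Sym}^s\Lambda$ in $\mathcal C_s\otimes\mathcal O$. It is the least valuation of the determinant of $c_s$ monomials $\xi^\alpha$ of degree $s$, taken in a constant basis of $\mathcal C_s$.
- $\mu(T)$, the least valuation of a coefficient of $\mathrm{Ch}_T$, divided by $kd$.

The next lemma is a uniform form of Mumford's comparison of Hilbert and Chow weights [17].

**Lemma A.3.** For $s\ge1$, $L_s(T)=\mu(T)\,sc_s+O(s^{k-1}a)$, with a constant depending only on $\mathcal C$.

*Proof.* Extend $Z_\infty$ to the fraction field, and let $\mathcal X$ be its flat closure in $\operatorname{Proj}\operatorname{Sym}\Lambda$. Subschemes with a fixed Hilbert polynomial have bounded regularity. So there is $s_0$, depending only on $\mathcal C$, such that for $s\ge s_0$ the image of $\operatorname{Sym}^s\Lambda$ is $H^0(\mathcal X,\mathcal O_{\mathcal X}(s))$ and higher cohomology vanishes.

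Knudsen and Mumford [14, Theorem 4 and the construction of "Chow"] give rank-one modules $\mathcal L_i$ and isomorphisms, compatible with base change,
$$\det H^0(\mathcal X,\mathcal O_{\mathcal X}(s))\cong\bigotimes_{i=0}^k\mathcal L_i^{\otimes\binom si}.$$
In their construction, the Chow form is an $\mathcal L_k$-valued form on $\Lambda^k$ that is nonzero on each fiber.

Compare this with the family for the identity matrix, which has the same generic fiber. We get $L_s(T)=\sum_i n_i\binom si$ for $s\ge s_0$, with $n_k=kd\,\mu(T)$. Since $0\le L_s(T)\le sc_sa$, interpolation at $s_0,\dots,s_0+k$ gives $n_i=O(a)$. ∎

## Appendix B. Detailed Proof of the Main Theorem

### B.1. Proof of Proposition 4.1

Let $s=s_j$. Since $e_j\perp\mathcal P_{s-1}$, the expansion of $F_j$ starts with
$$p_j=\frac{\sigma^{(s)}(0)}{s!}\langle(b^\top X)^s,e_j\rangle .$$
For a form $g$ of degree $s$, we have $g(\partial)p_j=\sigma^{(s)}(0)\langle g(X),e_j\rangle$. So the $p_j$ of degree $s$ are independent, and $V_s$ is the annihilator of $\{g:g(X)\in\mathcal P_{s-1}\}$.

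Suppose first that $\mathcal M$ is the whole residue class. The ideal of $\tilde Z$ is graded by degree modulo $Q$. A polynomial whose degrees lie in one class vanishes on $Z$ exactly when it vanishes on $\tilde Z$. Hence $g(X)\in\mathcal P_{s-1}$ if and only if $g\in I_s$.

Now delete finitely many exponents, obtaining spaces $\mathcal P'_s\subset\mathcal P_s$. For large $s$, the map $\mathcal P'_s/\mathcal P'_{s-1}\to\mathcal P_s/\mathcal P_{s-1}$ is onto. The nonnegative integer $\dim\mathcal P_s-\dim\mathcal P'_s$ is therefore eventually nonincreasing, and hence eventually constant. So this map is eventually bijective. Applying this to the intersection of $\mathcal M$ with the residue class proves the proposition. ∎

### B.2. Proof of Proposition 4.2

Let $\omega\in\mathbb R_{>0}^N$. Suppose that $\mathcal S$ is a set of exponents such that every $X^\alpha$ with $|\alpha|\in\mathcal M$ is a combination of $X^\beta$ with $\beta\in\mathcal S$ and $\omega\cdot\beta\le\omega\cdot\alpha$. If the $j$-th coordinate of $b$ is at most $r_0\varepsilon^{\omega_j}$ in absolute value for each $j$, with $r_0$ small, then
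$$\sigma(b^\top X)=\sum_{\beta\in\mathcal S,\ \omega\cdot\beta<1}O(\varepsilon^{\omega\cdot\beta})X^\beta+O(\varepsilon).$$

Put all $b_i$ in this box. For each row of $A$, it suffices to make finitely many linear forms, of norms $O(\varepsilon^{\omega\cdot\beta})$, at most $\varepsilon$. Partition a small cube according to their values, with mesh $\varepsilon$. The largest cell, translated to contain the origin, satisfies these conditions and has volume $\gtrsim\prod\varepsilon^{1-\omega\cdot\beta}$. Thus $|\{K\le\varepsilon^2\}|\gtrsim\varepsilon^{e(\omega)}$, where
$$e(\omega)=h\sum_j\omega_j+M\sum_{\beta\in\mathcal S}(1-\omega\cdot\beta)_+ .$$

Let $Mq_{D-1}\le Nh<Mq_D$. Take $\omega_j=1/D$ and a monomial basis adapted to $(\mathcal P_s)$. Then $e(\omega)=\Pi(Nh)$.

Suppose that $Nh=Mq_{D-1}$. For each dyadic $r\in[\varepsilon^{1/(D-1)},\varepsilon^{1/D}]$, apply the same argument on the shell $r/2<\max|b_i|\le r$. It gives volume $\gtrsim r^{Nh}(\varepsilon^{R_{D-1}}r^{-q_{D-1}})^M=\varepsilon^{\Pi(Nh)}$. Summing over the shells gives the logarithm.

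Now let the input be unstable. By (G2), in suitable real coordinates there are integers $w_j\ge0$ such that
$$\mu:=\mu(\operatorname{diag}(t^{w_j}))>|w|/N,\qquad |w|=\textstyle\sum_j w_j,$$
where the valuation is the order in $t$. Order monomials by degree, then by $w$-weight, then lexicographically. The standard monomials of degree $s$ for the ideal of $\tilde Z$ form a monomial basis of $\mathcal C_s$ of least weight. By Lemma A.3, their total weight is $(\mu+o(1))sc_s$.

Put $\omega=(\mathbf 1+\eta w)/D$. A Gröbner basis is finite, so for small $\eta>0$ reduction by it never increases the $\omega$-weight. The reduced Gröbner basis also preserves degrees modulo $Q$. We may therefore take for $\mathcal S$ the standard exponents of degree $\equiv m$, together with finitely many others.

Among the $\beta\in\mathcal S$ with $|\beta|<D$, only $O(\eta D^k)+o(D^k)$ have $\omega\cdot\beta>1$. For these, the excess is $O(\eta)$. Since $Mq_{D-1}\sim Nh$,
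$$e(\omega)=\Pi(Nh)-\eta(N\mu-|w|)\frac hD+O(\eta^2D^k)+o(D^k).$$
Here $h/D\asymp D^k\asymp\Pi(Nh)$. A small fixed $\eta$ gives the last assertion. ∎

### B.3. Proof of Proposition 4.3

Let $v$ be a divisorial valuation and $a=a(v)$. For a finite-dimensional real space $V$ of polynomials, put
$$S(V,v)=\max\Big\{\sum_j v(f_j):(f_j)\text{ is a basis of }V\Big\}.$$
Any basis adapted to the filtration by $v$ attains the maximum, and any two filtrations have a common adapted basis. By (L1), $v(p)\le a\deg p$. In this subsection, constants do not depend on $v$, $s$ or $D$.

**(i) A Wronskian inequality.** Take local algebraic coordinates $y_1,\dots,y_N$ at a general point of the divisor, with the divisor given by $y_1=0$. The derivations
$$\delta_1=y_1\partial_{y_1},\qquad\delta_i=\partial_{y_i}\quad(i\ge2)$$
commute and do not decrease $v$. Write $\delta_i=\sum_jT_{ij}\partial_{b_j}$. Then $T$ has entries in the valuation ring and $v(\det T)=a$. We claim that
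$$\sum_{s\le D}S(W_s,v)\le\sum_{s\le D}L_s(T).\tag{B.1}$$

Let $(f_j)$ be a basis of $W=\bigoplus_{s\le D}W_s$. For each $s\le D$, choose $c_s$ multi-indices $\alpha$ of degree $s$ attaining $L_s(T)$. Then
$$v\big(\det(\delta^\alpha f_j)\big)\ge\sum_j v(f_j).$$
Write $\delta^\alpha=P_\alpha(\partial)$, with coefficients in $\mathbb C(b)$ on the left. The top-degree part of $P_\alpha$ is $\xi^\alpha$. Under the duality between $W$ and $\mathcal C_{\le D}$, extended to $\mathbb C(b)$, the entry $\delta^\alpha f_j$ is the pairing of $P_\alpha$ with $f_j(b+\cdot)$.

Since $W$ is closed under differentiation, translation by $b$ is a unipotent automorphism of $W\otimes\mathbb C(b)$. Up to a nonzero constant, the determinant is therefore that of the $P_\alpha$ in $\mathcal C_{\le D}\otimes\mathbb C(b)$. This matrix is block triangular, and its diagonal blocks have determinants of valuation $L_s(T)$. This proves (B.1).

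**(ii) The effect of stability.** We claim that
$$\sum_{s\le D}S(W_s,v)\le\Big(\kappa+\frac CD\Big)a\sum_{s\le D}sc_s\tag{B.2}$$
holds in each of the following cases:

- with $\kappa=1/k$, for every input and every $v$;
- with $\kappa=1/N$, for semistable input and every $v$;
- with some $\kappa\in(0,1/N)$, for stable input and every $v$ whose center is not $\{0\}$.

By (B.1) and Lemma A.3, (B.2) holds whenever $\mu(T)\le\kappa a$.

The Chow form has degree $d$ in the $k\times k$ minors of $(\ell_1,\dots,\ell_k)$. The entries of $\bigwedge^kT^{-1}$ have valuation at least $-a$. Recovering $\mathrm{Ch}$ from $\mathrm{Ch}_T$ gives $0\ge kd\,\mu(T)-da$, which is the first case.

For semistable input, take an invariant $J$ of degree $n>0$ with $J(\mathrm{Ch})\ne0$. The identity $J(\mathrm{Ch}_T)=(\det T)^{nkd/N}J(\mathrm{Ch})$ gives $\mu(T)\le a/N$, which is the second case.

Let the input be stable, and write $\mu(T)=(1/N-\epsilon)a$ with $\epsilon\ge0$. The real orbit of $\mathrm{Ch}$ is closed and its real stabilizer is compact. After a real linear change of coordinates, this stabilizer lies in $SO(N)$. The identity component $G_0$ of the complex stabilizer then lies in $SO(N,\mathbb C)$.

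By (G1), the map $g\mapsto\mathrm{Ch}_g$ is a finite morphism on $SL_N(\mathbb C)/G_0$. The entries of $(gg^\top)^{-1}$ are regular functions on this quotient. They are therefore integral over the ring generated by the coefficients of $\mathrm{Ch}_g$. Evaluate their integral equations at $g=(\det T)^{-1/N}T$, extending $v$ to contain the root. The coefficients of $\mathrm{Ch}_g$ have valuation at least $-kd\epsilon a$. It follows that the entries of $(TT^\top)^{-1}$ have valuation at least $-\tau$, where
$$\tau=2(1/N+C_1\epsilon)a .$$

In the coordinates $\log y_1,y_2,\dots,y_N$, the Laplacian in $b$ is
$$\nabla^2p=\frac1{\det T}\sum_{i,j}\delta_i\Big(\det T\cdot\big((TT^\top)^{-1}\big)_{ij}\,\delta_jp\Big).$$
Hence $v(\nabla^2p)\ge v(p)-\tau$. For a nonzero *real* form $p$ of degree $s$, the constant $(\nabla^2)^s(p^2)$ is a positive multiple of $\int_{|b|=1}p^2$. It has valuation zero, so
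$$v(p)\le s\tau/2=(1/N+C_1\epsilon)sa .\tag{B.3}$$

We next show that a fixed fraction of any basis has much smaller valuation. Take $z\ne0$ in the center of $v$, and put $j=\lfloor s/2N\rfloor$. If $p\in W_s$ has $\operatorname{ord}_zp>j$, then $p$ annihilates $(z^\top x)^{s-j}\mathcal C_j$. By (A.1), $z^\top x$ is nonzero on some irreducible component of the cycle. Restricting to that component gives
$$\dim\,(z^\top x)^{s-j}\mathcal C_j\ge\binom{j+k-1}{k-1}\ge\theta c_s$$
for a constant $\theta>0$. Thus at least $\theta c_s$ members of any basis of $W_s$ have order at most $j$ at $z$. By (L1), their valuations are at most $sa/2N$. With (B.3), this gives
$$S(W_s,v)\le\Big(\frac1N+C_1\epsilon-\frac\theta{2N}\Big)sc_sa .$$
Use this bound if $\epsilon\le\theta/(4NC_1)$, and use (B.1) with Lemma A.3 otherwise. This proves the third case.

**(iii) Restriction to the residue class.** For a general real vector $e$, the kernel of $\partial_e:W_{s+1}\to W_s$ is dual to $(\mathcal C/(e^\top x))_{s+1}$. Its dimension is $O(s^{k-2})$, and is eventually zero if $k=1$. Also $v(\partial_ep)\ge v(p)-a$. A basis adapted to $v$ and to this kernel gives
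$$S(W_{s+1},v)\le S(W_s,v)+Cs^{k-1}a\qquad(s\ge1).$$
Thus $S(W_s,v)$ exceeds its average over the degrees $s-Q+1,\dots,s$ by at most $Cs^{k-1}a$.

Fix $s_0>Q$ so that Proposition 4.1 applies for $s\ge s_0$. Put
$$V'=\bigoplus_{s_0\le s\le D,\ s\equiv m}W_s .$$
Since $q_D=Q^{-1}\sum_{s\le D}sc_s+O(D^k)$, (B.2) gives
$$\sum_{s_0\le s\le D,\ s\equiv m}S(W_s,v)\le(\kappa+C/D)\,q_Da .\tag{B.4}$$

**(iv) Inhomogeneous bases.** Let $\gamma<\gamma'<\min\{1/\kappa,N+1\}$ with $\gamma'$ rational, and put $c=\gamma'/q_D$. Let the center of $v$ contain $u\ne0$. Choose a basis of $V'$ adapted both to $v$ and to the degree filtration, and let $f$ be its product.

The top-degree form $g$ of $f$ is a product of real bases of the spaces $W_s$. Apply (B.4) to all the relevant valuations. For large $D$, we obtain $\operatorname{lct}_zg>c$ for every $z$ in the first two cases, and for every $z\ne0$ in the third.

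In the first two cases, $t^{\deg f}f(u+b/t)\to g(b)$ as $t\to0$. So (L2) gives $\operatorname{lct}_uf>c$.

In the third case, assume $Q\ge2$ and homogenize $f$ on $\mathbb P^N$. Its restriction to the hyperplane at infinity is $g$. By (L1), the closed algebraic set $\{z:\operatorname{lct}_zf\le c\}$ misses this hyperplane, so it is finite. By (L3), it has at most one point.

Every element of $V'$ satisfies $p(\zeta b)=\zeta^mp(b)$ when $\zeta^Q=1$. This set is therefore invariant under multiplication by $\zeta$, and can contain only the origin. Again $\operatorname{lct}_uf>c$.

In each case $S(V',v)=v(f)<aq_D/\gamma'$. The space $V'$ has bounded codimension in $\bigoplus_{s\le D}V_s$. Hence, for large $D$,
$$S\Big(\bigoplus_{s\le D}V_s,v\Big)\le a\Big(\frac{q_D}{\gamma'}+CD\Big)<\frac{aq_D}\gamma .$$
By (L1), $\gamma$ is admissible. ∎

### B.4. Proof of Proposition 4.4

Put $F=(F_1,\dots,F_R)$, $\mathcal V=\mathcal V_F$, and $y_r(b)=(r^{-s_j}F_j(b))_{j\le R}$. The map $y_r(ru)$ is analytic in $(r,u)$ and equals $(p_j(u))_j$ at $r=0$. Lemma A.2 gives $r_0>0$ such that
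$$|E|\lesssim r^N\big(r^{-q}\mathcal V(E)\big)^{\gamma/q}\qquad\text{for }E\subset\{r/2\le|b|\le r\},\quad r\le r_0 .\tag{B.5}$$
Sum over dyadic annuli, using also the trivial bound $|E|\lesssim r^N$ on each. For $\gamma\ne N$, this gives
$$|E|\lesssim\mathcal V(E)^{\min\{\gamma,N\}/q}\qquad\text{for }E\subset\{|b|\le r_0\}.\tag{B.6}$$

All points below lie in this ball. The set $\Delta_D=0$ has measure zero because the $F_j$ are independent. By symmetry, assume that $b_1,\dots,b_R$ attain $\Delta_D>0$. By Cramer's rule, the other $h-R$ points lie in
$$E=\Big\{b:F(b)=\sum_{i\le R}t_iF(b_i)\text{ with all }|t_i|\le1\Big\}.$$
This set depends only on the first $R$ points, and $\mathcal V(E)\le R!\,\Delta_D$. Part (a) follows from (B.6) and Fubini's theorem.

For (b), we may take $r=2^{-n}r_0$. Assume $\Delta_D\le r^q$. Let $\varsigma_j(r')$ be the singular values of the matrix $(y_{r'}(b_1),\dots,y_{r'}(b_R))$. They are nonincreasing in $r'$. Put
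$$\omega(r')=\prod_j\min\{1,\varsigma_j(r')\},\qquad G=\prod_j\max\{1,\varsigma_j(r)\}.$$
Since $\prod_j\varsigma_j(r')=\Delta_D/r'^q$, we have
$$\omega(r')\le\min\{G^{-1},(r/r')^q\}\qquad(r'\ge r).$$

*The last $h-R$ points.* Let $b\in E$ and $|b|\le r'$. In the basis of left singular vectors, the $j$-th coordinate of $y_{r'}(b)$ is $O(\min\{1,\varsigma_j(r')\})$. Thus
$$\mathcal V(E\cap\{|b|\le r'\})\lesssim r'^q\omega(r').$$
Put $\eta=(\gamma-N)/2$. Apply (B.6) inside radius $r$, and (B.5) on the dyadic annuli outside it. We obtain
$$|E|\lesssim r^NG^{-N/q}+\sum_{r'>r}r'^N(r/r')^{N+\eta}G^{-\eta/q}\lesssim r^NG^{-\eta/q}.\tag{B.7}$$

*The first $R$ points.* We claim that for $t\ge1$,
$$|\{(b_1,\dots,b_R):G\le t\}|\lesssim r^{NR}\,t^{NR(2+\log R)/q}.\tag{B.8}$$
Reorder these points so that, among those remaining, $y_r(b_l)$ is farthest from the span of its predecessors. Call this distance $\varrho_l$. Then $\varrho_1\ge\varrho_2\ge\cdots$ and $\varrho_1\cdots\varrho_l\le G\le t$.

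Given $b_1,\dots,b_l$, the vector $y_r(b_{l+1})$ lies in a box centered at $0$ with half-sides $\varrho_1,\dots,\varrho_l,\varrho_l,\dots,\varrho_l$. The volume of this box is $O(t^{R/l})$. By (B.6), $b_{l+1}$ lies in a set of volume $O(r^Nt^{NR/(ql)})$. Similarly, $|y_r(b_1)|\le t$ confines $b_1$ to volume $O(r^Nt^{NR/q})$. Multiplying these bounds gives (B.8).

Finally, decompose according to dyadic values $t$ of $G$. By (B.7) and (B.8),
$$|\{\Delta_D\le r^q\}|\lesssim r^{Nh}\sum_{t=1,2,4,\dots}t^{[NR(2+\log R)-\eta(h-R)]/q}\lesssim r^{Nh}.\qquad∎$$

## Appendix C. Proof of Theorem 3.1

**Linear independence.** Under the hypotheses, $Z$ is irreducible. No nonzero linear form $\ell$ is constant on $Z$, since otherwise $\ell^Q\in I$, contrary to (A.1). Let $b_1,\dots,b_L\in\mathbb R^N$ be nonzero and distinct up to sign. We claim that
$$1\ \text{ and }\ \tanh^{(s)}(b_l^\top X)\quad(s\ge0,\ l\le L)\quad\text{are linearly independent over }\mathbb R[Z].\tag{C.1}$$

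Take a $\mathbb Z$-basis $\beta_1,\dots,\beta_n$ of the group generated by $\mathbb Z^N$ and the $2b_l$. Put $y_i=\beta_i^\top x$, viewed as functions on the given manifold. They are $\mathbb Q$-linearly independent modulo constants. For such functions, Ax's theorem [6] states that
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_i,e^{y_i})\ge n+\operatorname{rank}(Dy).$$
The rank is $k$, and $\mathbb C(y_1,\dots,y_n)=\mathbb C(Z)$ has transcendence degree $k$. So the $t_i=e^{y_i}$ are algebraically independent over $\mathbb C(Z)$.

Write $e^{2b_l^\top x}=t^{\alpha_l}$ with $\alpha_l\in\mathbb Z^n$. Then $\tanh^{(s)}(b_l^\top x)$ is a rational function of $t^{\alpha_l}$, whose only pole is at $-1$ and has order $s+1$. Among the indices occurring in a relation, choose $\alpha_l=j\alpha$ with $\alpha$ primitive and $j>0$ maximal. Only the terms with this index have poles along $t^\alpha=e^{\pi\sqrt{-1}/j}$. Their orders are distinct, so they cannot cancel. This proves (C.1).

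In particular, (2.3) holds. The Main Theorem gives $\lambda_{P_1}=\bar\lambda$ for large $h$.

**Clusters.** Let $P$ be any realization parameter. It suffices to bound volumes in a full neighborhood of $P$. Group its units into clusters according to $\pm b_i$. Since tanh is odd, we may assume that the input weights in each cluster are equal.

By (C.1), each true unit is reproduced by one cluster, and every other cluster has output zero. By (C.1) and Lemma A.1, $\lambda_P$ is the sum of the local learning coefficients of the clusters.

Consider a cluster at $b\ne0$. Let $j$ be its number of units, less one if it reproduces a true unit. We show that, for a constant $c>0$ depending only on $Z$ and $M$,
$$2\lambda_{\rm cluster}\ge c\,j^{(k+1)/(k+2)}+\begin{cases}M+N&\text{at a true unit},\\0&\text{otherwise}.\end{cases}\tag{C.2}$$
The case $j=0$ is a regular model.

*Large clusters.* Let $\nu'_s$ be the dimension of the space of forms of degree $s$ restricted to $Z$. The cone over $Z$ has dimension $k+1$, so $\nu'_s\asymp s^k$. Also $\nu'_0=1$ and $\nu'_1=N$.

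Expand $\tanh((b+u)^\top X)$ in $u$. By (C.1), its coefficients of degree $s$ span a space of dimension $\nu'_s$, and these spaces are independent. Apply bounded functionals dual to bases of the spaces with $s\le D$. This gives functions
$$F'_i(u)=p'_i(u)+O(|u|^{D+1}),$$
where the $p'_i$ are independent forms, $\nu'_s$ of them of degree $s$. Put $R'=\sum_{s\le D}\nu'_s\asymp D^{k+1}$ and $q'=\sum_{s\le D}s\nu'_s\asymp D^{k+2}$.

The product of any basis of the span of the $F'_i$ has order at most $q'$ at $0$. By (L1) and Lemma A.2, $|E|\lesssim\mathcal V_{F'}(E)^{1/(2q')}$ near $0$. The proof of Proposition 4.4(a) and estimate (4.2) now apply, with any target function. They give $2\lambda_{\rm cluster}\ge MR'$ whenever $j-R'>2Mq'$. This proves (C.2) for large $j$, with a threshold independent of the cluster.

*Small clusters.* For bounded $j\ge1$, a uniform positive excess suffices. Away from a true unit, the constant Taylor term gives $2\lambda_{\rm cluster}\ge M$.

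At a true unit with output weight $a^*$, write the units as $(a_i,b+u_i)$ for $0\le i\le j$. After relabeling, $a_1^*\ne0$ and $a_{1,0}\ne0$ at $P$. Taking $D=2$ above, $K$ dominates a constant times the sum of the squares of
$$\phi_0=\sum_ia_i-a^*+O(|u|^3),\qquad\phi_1=\sum_ia_{1,i}u_i+O(|u|^3),\qquad\phi_2=\sum_ia_{1,i}\,p(u_i)+O(|u|^3),$$
where $p$ is a nonzero quadratic form.

Use $(\phi_0,\phi_1)$ as coordinates in place of $(a_0,u_0)$. On $\phi_0=\phi_1=0$ and $u_2=\dots=u_j=0$, the part of $\phi_2$ quadratic in $u_1$ is
$$p(u_1)\,a_{1,1}\,\frac{a_1^*-\sum_{i\ge2}a_{1,i}}{a_1^*-\sum_{i\ge1}a_{1,i}} .$$
So the restriction of $\phi_2$ to $\phi_0=\phi_1=0$ has order at most $4$ at $P$. By (L1) and Lemma A.2 with $R=1$, $2\lambda_{\rm cluster}\ge M+N+1/4$. This proves (C.2).

**Comparison with $P_1$.** Let $j$ now be the total number of extra units at nonzero weights. The cluster at zero has $h-j$ units. By the difference argument used for (4.1), its sublevel volumes are at most a constant times those at zero output weights. Since $x^{(k+1)/(k+2)}$ is subadditive and $j\le h$,
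$$2\lambda_P\ge(M+N)H^*+2\lambda_0(h-j)+c\,j\,h^{-1/(k+2)},$$
where $\lambda_0(0)=0$. On the other hand, for large $h$,
$$2\lambda_0(h)-2\lambda_0(h-j)\le C\,j\,h^{-1/(k+1)} .$$
For $j\le h/2$, this follows from part (3) of the Main Theorem and the slope $1/D$ in (2.1). For $j>h/2$, it follows from (2.2).

Thus, for $h\ge h_0(Z,M)$, every $P$ with $j\ge1$ has $\lambda_P>\lambda_{P_1}$. Every $P$ with $j=0$ has sublevel volumes at most a constant times those at $P_1$. Hence $P_1$ determines both the learning coefficient and its multiplicity. ∎
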